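# Consistency of order-free learners under adaptive sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Under *adaptive sampling*, each instance may be chosen in light of all earlier labels, while the labels come from a fixed conditional distribution. Such a sampler is known to defeat the $k_n$-nearest neighbor rule by arranging noise into patterns. We ask when it defeats *every* rule that treats its data as an unordered collection, as nearest neighbors, empirical risk minimization and Bayesian prediction all do. We answer this exactly. For any class of Bayes classifiers and any positive bound on the noise, an order-free learner can be consistent if and only if the class is a countable union of classes of finite Littlestone dimension. Learners that see time stamps can do strictly more: there is a simple problem that they solve, but on which every rule obeying the likelihood principle is inconsistent. When the sampler is constrained instead of the class, time stamps are unnecessary. A single order-free learner is universally consistent in any separable metric space under the weakest possible condition on the instances.

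## 1 Introduction

We work in the *adaptive sampling model* of Bhattacharjee, Dasgupta and So (2025). Let $\mathcal X$ be a set of instances, and let $\eta:\mathcal X\to[0,1]$ give the probability of the label 1 at each instance. In round $n=1,2,\dots$,

- a sampler chooses $X_n=\sigma(Y_1,\dots,Y_{n-1})$, where $\sigma:\{0,1\}^*\to\mathcal X$ is arbitrary,
- the learner computes $p_n\in[0,1]$ from $X_n$ and the past data, and predicts $\hat Y_n\sim\mathrm{Ber}(p_n)$,
- a fresh label $Y_n\sim\mathrm{Ber}(\eta(X_n))$ is revealed.

Randomized samplers are covered by conditioning on their coins. Writing $Y_n^*=\mathbb 1\{\eta(X_n)\ge1/2\}$ for the Bayes prediction, the learner is *consistent* if

$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\Big(\mathbb 1\{\hat Y_n\ne Y_n\}-\mathbb 1\{Y_n^*\ne Y_n\}\Big)\le0\qquad\text{a.s.}\tag{1}$$

Bhattacharjee et al. show that a sampler running binary search can sort pure noise into a block of 0s and a block of 1s, which breaks the $k_n$-nearest neighbor rule. They ask whether noise makes adaptive learning fundamentally harder, and where the new failures come from. We study these questions for all rules that share one feature of nearest neighbors.

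**Definition 1** (Order-free learner). A learner is *order-free* if $p_n$ depends only on $X_n$ and the multiset $\{(X_1,Y_1),\dots,(X_{n-1},Y_{n-1})\}$.

This covers nearest neighbor rules with random tie-breaking, kernel methods, penalized risk minimization and posterior prediction. It also covers any batch algorithm that is run on shuffled data, together with any tuning that it does.

### 1.1 Why order is usually discarded

There are three classical reasons to expect that Definition 1 costs nothing.

(a) For i.i.d. data, averaging a learner over all permutations of its sample leaves its risk unchanged.

(b) Under *any* adaptive sampler, the likelihood of $\eta$ is $\prod_n\eta(X_n)^{Y_n}(1-\eta(X_n))^{1-Y_n}$. This is a function of the multiset, so every rule obeying the likelihood principle (Berger and Wolpert, 1988) is order-free.

(c) In noiseless language learning, whatever can be identified in the limit can be identified by a learner that ignores order (Fulk, 1990).

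We show that this expectation is wrong when the data are both noisy and adaptively sampled.

### 1.2 Main results

For the negative results, we ask less of the learner than (1).

**Definition 2** (Learning a class). Let $\mathcal H\subset\{0,1\}^{\mathcal X}$ and $0<\beta<1/2$. A learner *learns $\mathcal H$ at noise level $\beta$* if, for every $h\in\mathcal H$, every $\eta$ with $|\eta-h|\le\beta$ everywhere, and every sampler,

$$\mathbb E\sum_{n=1}^N\mathbb 1\{\hat Y_n\ne h(X_n)\}=o(N).\tag{2}$$

The convergence may be arbitrarily slow, and its speed may depend on $h$, $\eta$ and the sampler.

The *Littlestone dimension* of a class is the supremum of those $d$ for which there is a tree $\sigma:\{0,1\}^{<d}\to\mathcal X$ with the following property: for each $y\in\{0,1\}^d$, some $h$ in the class has $h(\sigma(y_1,\dots,y_{t-1}))=y_t$ for all $t\le d$.

**Theorem 3** (Characterization of order-free learning). *Let $\mathcal X$ be any set, $\mathcal H\subset\{0,1\}^{\mathcal X}$ any class, and $0<\beta<1/2$. The following are equivalent.*

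*(a) Some order-free learner learns $\mathcal H$ at noise level $\beta$.*

*(b) $\mathcal H$ is a countable union of classes of finite Littlestone dimension.*

*(c) There are an order-free learner and constants $(C_h)_{h\in\mathcal H}$ such that, on every sequence $(x_1,y_1),\dots,(x_N,y_N)$ with $N\ge2$,*

$$\sum_{n=1}^N|p_n-y_n|-\sum_{n=1}^N|h(x_n)-y_n|\le C_h\sqrt{N\log N}\qquad\text{for all }h\in\mathcal H.$$

*The learner in (c) satisfies (1) for every sampler and every $\eta$ whose Bayes classifier lies in $\mathcal H$.*

The main content is that (a) implies (b). For order-free learners, bare consistency under an arbitrarily small amount of benign noise is as demanding as a uniform rate against adversarial labels. Other learners are not subject to this constraint.

**Theorem 4** (Time stamps can be necessary). *There is a class $\mathcal H$ that no order-free learner learns at any noise level $\beta\in(0,1/2)$, although:*

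*(a) with time stamps, one learner satisfies (1) for every sampler and every $\eta$ whose Bayes classifier lies in $\mathcal H$;*

*(b) without noise, an order-free learner makes finitely many mistakes against every sampler;*

*(c) without adaptivity, for each $\beta$, an order-free learner satisfies (2) on every fixed sequence of instances.*

Our last result constrains the instances and leaves $\eta$ arbitrary. It uses a condition of Hanneke (2021).

**Definition 5** (Sublinear visits). A process $(X_n)_n$ in a separable metric space has *sublinear visits* if, for every countable Borel partition, the number of cells containing one of $X_1,\dots,X_N$ is $o(N)$ almost surely.

**Theorem 6** (Universal consistency without time stamps). *On every separable metric space, there is an order-free learner that satisfies (1) for every measurable $\eta$ and every sampler, possibly randomized, whose instances have sublinear visits.*

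The uniformly dominated processes of Bhattacharjee et al. have sublinear visits, because all but finitely many cells together have small mass and are therefore visited at a small rate. The condition is minimal: when a label-independent process violates it, no learner is universally consistent, even without noise (Hanneke, 2021).

### 1.3 Related work

Dasgupta and So (2024) and Bhattacharjee et al. (2025) analyze nearest neighbor rules under smoothing assumptions on the sampler. Block et al. (2024) do the same for empirical risk minimization, and Blanchard et al. (2026) characterize learnability under distributional constraints. Theorem 3 concerns all order-free rules and unconstrained samplers.

The closest result is due to Lu (2024). He shows that condition (b) characterizes online guarantees that may depend on $h$ but are *uniform over sequences*, so the equivalence of (b) and (c) for unrestricted learners is essentially his. Without that uniformity, more is learnable, including every class with no infinite Littlestone tree (Bousquet et al., 2021; Hanneke and Wang, 2024). Theorem 3 assumes no uniformity and derives it from order-freeness. The class in Theorem 4 was used by Bousquet et al. for a different separation. Order-dependent learners that are universally consistent under sublinear visits were found by Blanchard (2022) and, with noise, by Blanchard and Jaillet (2023).

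Inference from adaptive experiments often relies on order-dependent weights (Lin et al., 2023; Bibaut and Kallus, 2024). Robins and Ritov (1997) exhibit a failure of likelihood-based estimation in which the successful method knows the design. In Theorem 4, the failure is of consistency in prediction, and the successful learner knows nothing about the sampler.

Our lower bound borrows three tools: the locking argument of Blum and Blum (1975), the use of Ramsey's theorem on thresholds by Alon et al. (2019), and the binary search sampler of Bhattacharjee et al.

## 2 Hypotheses proposed after the fact

We begin with the class behind Theorem 4.

**Example 7** (Pooled tests). *There is one candidate cause for each real number. An instance is a nonempty finite pool $S\subset\mathbb R$, and its clean label says whether it contains the true cause. That is, $\mathcal H=\{h_z:z\in\mathbb R\}$, where $h_z(S)=\mathbb 1\{z\in S\}$.*

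Here is the intuition. A sampler can test $n$ large pools in which all $2^n$ membership patterns occur. After seeing the labels, it picks a candidate $z'$ that matches them, and tests the pool $\{z'\}$. The resulting table resembles that of a study in which $z'$ was singled out first and then predicted every outcome. A learner must eventually trust a candidate of the second kind, and must distrust one of the first kind. What separates them is the time at which $\{z'\}$ was tested.

*Proof of Theorem 4.* Take any $2^d$ distinct candidates and index them as $z_w$, for $w\in\{0,1\}^d$. They realize every labeling of the $d$ pools $S_t=\{z_w:w_t=1\}$. So every subclass of finite Littlestone dimension is finite. As $\mathcal H$ is uncountable, Theorem 3 rules out all order-free learners.

For (b), let $A$ predict 1 exactly when some earlier pool was positive and the intersection of all earlier positive pools is contained in the query. This rule is order-free. On noiseless data it errs only on positive pools, and each mistake after the first shrinks the intersection. So its number of mistakes is at most the size of the first positive pool.

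Part (a) follows by applying Lemma 10 below to $A$. Part (c) is proved in Appendix A. $\square$

The uncountability of the candidates can be traded for a natural symmetry. Think of the data as a binary matrix, with a row for each pool and a column for each candidate.

**Corollary 8** (Rows and columns). *Replace $\mathbb R$ by $\mathbb N$ in Example 7. No learner that is both order-free and invariant under renaming of the candidates learns this class at any positive noise level. Either symmetry alone is compatible with learning.*

*Proof.* A learner with both symmetries extends to real candidates by renaming. By Theorem 4, it fails for some $h_z$, $\eta$ and $\sigma$. The range of $\sigma$ is countable, so this failure involves countably many candidates and can be renamed back into $\mathbb N$. Conversely, the class is now countable, so Theorem 3 gives an order-free learner. The learner of Theorem 4(a) is invariant under renaming. $\square$

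In particular, no rule that sees only the labels and pairwise Hamming distances of an unordered sample can learn a single relevant feature under adaptive sampling.

## 3 Learning from the worst ordering

Any online learner $B$ can be made order-free by pretending that the data arrived in the order least favorable to it. For a multiset $D$ of labeled instances, let $V_B(D)$ be the largest value of $B$'s total loss $\sum_n|p_n-y_n|$ over all orderings of $D$.

---
**Algorithm 1** The worst-order rule for $B$

1. **for** $n=1,2,\dots$ **do**
2. &emsp;Receive $X_n$, and let $D$ be the multiset of past data
3. &emsp;Find all orderings of $D$ on which $B$ has loss $V_B(D)$
4. &emsp;Let $p_n$ be the average of $B$'s outputs at $X_n$ after these orderings
5. **end for**
---

**Lemma 9** (Worst-order bound). *On any sequence with multiset $D$, Algorithm 1 has total loss at most $V_B(D)$.*

*Proof.* Suppose that $(x,y)$ arrives when the multiset is $D$. If $B$ outputs $p$ at $x$ after a maximizing ordering of $D$, then appending $(x,y)$ to that ordering shows that

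$$|p-y|\le V_B\big(D+(x,y)\big)-V_B(D).$$

By convexity, the same holds for the average of these outputs. Summing over rounds gives the claim. $\square$

So a guarantee that holds for every ordering never requires time stamps. We obtain such guarantees from a standard reduction to the noiseless case, proved in Appendix B. Define

$$\kappa(j,d,N)=2\log(j+1)+d+1+2d\log(1+N/d),$$

where the last term is zero when $d=0$.

**Lemma 10** (From mistakes to regret). *Let $A_1,A_2,\dots$ be deterministic learners. There is a learner $B$ with the following property. Take any sequence $(x_n,y_n)_{n\le N}$ and any $h:\mathcal X\to\{0,1\}$. If $A_j$ makes at most $d$ mistakes on $(x_n,h(x_n))_{n\le N}$, then for all $\gamma\in\{\frac12,\frac14,\frac18,\dots\}$,*

$$\sum_{n=1}^N|p_n-y_n|-\sum_{n=1}^N|h(x_n)-y_n|\le\gamma N+\frac{\kappa(j,d,N)+\log(1/\gamma)}{\gamma}.\tag{3}$$

The differences $\mathbb 1\{\hat Y_n\ne Y_n\}-|p_n-Y_n|$ are bounded martingale increments. Hence (1) holds whenever the left side of (3) is almost surely at most $o(N)$ for the Bayes classifier.

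*Proof of Theorem 3, (b) $\Rightarrow$ (c) $\Rightarrow$ (a).* Let $\mathcal H=\bigcup_j\mathcal H_j$, where $\mathcal H_j$ has Littlestone dimension $d_j<\infty$. By Littlestone (1988), some deterministic $A_j$ makes at most $d_j$ mistakes on every sequence labeled by a member of $\mathcal H_j$. Take $B$ from Lemma 10. For $h\in\mathcal H_j$, the bound (3) holds with $d=d_j$ on every ordering, so by Lemma 9 it holds for Algorithm 1. Choosing the largest admissible $\gamma\le\sqrt{\log N/N}$ gives (c), and hence (1).

If $|\eta-h|\le\beta$, then the expectation of the left side of (3) is at least $1-2\beta$ times the left side of (2). This gives (a). $\square$

## 4 Necessity of a countable Littlestone cover

Fix a learner and a noise level $\beta$, and let $\varepsilon=\beta/200$. We first extract a finite guarantee from the asymptotic one.

**Definition 11** (Experiments and keys). An *experiment of length $s\ge1$* for $h$ consists of a tree $\sigma:\{0,1\}^{<s}\to\mathcal X$ and a map $\eta$ from its range to $\{0,\beta,1-\beta,1\}$ with $|\eta-h|\le\beta$. Running it for $s$ rounds produces a *transcript* of labels in $\{0,1\}^s$. Its *cost* is the expected number of rounds with $\hat Y_n\ne h(X_n)$. An *extension* is a longer experiment for $h$ that extends both $\sigma$ and $\eta$. An experiment is a *key* for $h$ if every extension, of any length $N$, has cost at most $\varepsilon N$.

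**Lemma 12** (Keys exist). *If the learner learns $\mathcal H$ at noise level $\beta$, then every $h\in\mathcal H$ has a key.*

*Proof.* Otherwise, there is an infinite chain of extensions, each with cost more than $\varepsilon$ times its length. Their union is a sampler together with a partial map $\eta$. Setting $\eta=h$ elsewhere gives a violation of (2). $\square$

In Example 7, one can think of a key for $h_z$ as a few tests of the pool $\{z\}$. The next result says that an order-free learner cannot give short keys to a rich family of hypotheses.

**Proposition 13** (Short keys are scarce). *For every order-free learner and every $s$, the class $\mathcal K_s$ of functions having a key of length $s$ has Littlestone dimension at most a constant depending only on $\beta$ and $s$.*

*Proof of Theorem 3, (a) $\Rightarrow$ (b).* By Lemma 12, $\mathcal H=\bigcup_s(\mathcal H\cap\mathcal K_s)$. Apply Proposition 13. $\square$

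The rest of this section proves Proposition 13. We use the parameters

$$\delta=\frac{\beta^s}{400},\qquad m=\Big\lceil\frac{40s}{\delta}\Big\rceil,\qquad K=\Big\lceil\frac{20m}{\beta}\Big\rceil,\qquad N=2K+3m\le\frac{45m}{\beta}.\tag{4}$$

### 4.1 Passing to a homogeneous family

We need a theorem of Shelah and Hodges, in the form given by Alon et al. (2019): for each $M$, any class of sufficiently large Littlestone dimension contains $h_1,\dots,h_M$ for which there are instances $x_1,\dots,x_M$ with $h_i(x_l)=\mathbb 1\{l\le i\}$. Apply this to $\mathcal K_s$, and choose a key $(\sigma_l,\eta_l)$ of length $s$ for each $h_l$.

A *word* is a finite sequence of letters. Exactly one letter is the query mark "?". Every other letter is either a *probe letter* $y\in\{0,1\}$ or a *key letter* $\omega\in\{0,1\}^s$. Assigning increasing indices to the letters turns a word into an input for the learner:

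- a probe letter $y$ at index $l$ contributes the data point $(x_l,y)$;
- a key letter $\omega$ at index $l$ contributes the $s$ data points of the run of $\sigma_l$ with transcript $\omega$;
- the query mark at index $l$ makes $x_l$ the instance to be classified.

The output on this input is well defined because the learner is order-free. This is the only place where that assumption is used.

**Lemma 14** (Homogeneity). *If the Littlestone dimension of $\mathcal K_s$ exceeds a constant depending on $s$ and $N$, then the family can be chosen with $M=3\cdot2^N$ so that:*

1. *for each $w\in\{0,1\}^{<s}$, the number $\eta_l(\sigma_l(w))$ does not depend on $l$;*
2. *for $l<l'$, the pattern of equalities among $x_l,(\sigma_l(w))_w,x_{l'},(\sigma_{l'}(w))_w$, and the values of $h_l$ and $h_{l'}$ on these instances, do not depend on the pair $(l,l')$;*
3. *there is a function $\pi$ from words of length at most $N$ to $[0,1]$ such that the learner's output on a word $W$ is within $1/20$ of $\pi(W)$, for every assignment of increasing indices.*

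*Proof.* Color single indices by the data in item 1, and pairs by the data in item 2. For each $r\le N$, color each set of $r$ indices by the learner's outputs on all words of length $r$, rounded to multiples of $1/20$. The number of colorings and colors is bounded in terms of $s$ and $N$. Applying the finite Ramsey theorem once per coloring gives a subfamily of size $3\cdot2^N$ on which they are all constant. Renumbering it in order preserves $h_i(x_l)=\mathbb 1\{l\le i\}$. $\square$

Assume for contradiction that such a family exists. By item 1, all keys have the same transcript law $P$ when run with their own label probabilities.

### 4.2 A game on lists

We next describe what a sampler can do with this family. Let $Q_-$ and $Q_+$ be laws on $\{0,1\}^s$. The *list game* starts from a list with one item, the *true key*, which takes $s$ rounds and has a transcript drawn from $P$. The sampler then adaptively inserts items into gaps of the list, including its two ends:

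- A *clean probe* takes one round. Its label is the correct one, which is 1 to the left of the true key and 0 to the right.
- A *noisy probe* is the same, except that its label is flipped with probability $\beta$.
- A *key* takes $s$ rounds. Its transcript is drawn from $Q_-$ to the left of the true key, and from $Q_+$ to the right.

**Lemma 15** (Realizing the game). *There are an index $i$ and laws $Q_\pm$ with $P\le\beta^{-s}Q_\pm$ for which the following holds. The first $N$ rounds of any deterministic strategy in the list game are realized by an extension of the key $(\sigma_i,\eta_i)$. At each probe, the correct label is given by $h_i$, and the learner's output is within $1/20$ of $\pi(W)$. Here $W$ is the current list with "?" in place of that probe.*

*Proof.* Give the true key the position $2^{N-1}$. Give each new item the midpoint of its neighbors' positions, using $0$ and $2^N$ at the ends. After $t$ items, all positions are multiples of $2^{N-t}$. So the first $N$ items receive distinct integers between $1$ and $2^N-1$.

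At position $u$, realize a key by running $\sigma_{3u}$, a noisy probe by the instance $x_{3u+1}$, and a clean probe by $x_{3u+2}$. The true key then has index $i=3\cdot2^{N-1}$. Indices increase along the list, so the claim about the learner follows from item 3 of Lemma 14.

It remains to find a single $\eta$ that produces the right labels. We draw two facts from item 2.

First, $x_l$ is not in the range of $\sigma_{l'}$ when $l\ne l'$. If $x_l=\sigma_{l'}(w)$ with $l<l'$, then $x_1=\sigma_3(w)=x_2$. If it holds with $l>l'$, then $x_2=\sigma_1(w)=x_3$. Both are impossible, since the hypotheses distinguish the instances $x_l$.

Second, call $w$ *shared* if $\sigma_l(w)$ does not depend on $l$. If $l\ne i$ and $\sigma_l(w)=\sigma_i(w')$ for some $w'$, then $w$ is shared. Indeed, $l>i$ gives $\sigma_2(w)=\sigma_1(w')=\sigma_3(w)$, and $l<i$ gives $\sigma_1(w)=\sigma_3(w')=\sigma_2(w)$. Equality for one pair of indices implies equality for all pairs.

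Now let $\eta=\eta_i$ on the range of $\sigma_i$, let $\eta=h_i$ at the instances $x_{3u+2}$, and let $\eta=|h_i-\beta|$ everywhere else. By the first fact, this is well defined and the probes behave as required.

Consider a key with index $l\ne i$. At a shared $w$, the label probability is $\eta_i(\sigma_i(w))$, just as under $P$. At any other $w$, the two facts show that it is $|h_i(\sigma_l(w))-\beta|\in\{\beta,1-\beta\}$. By item 2, this value depends only on $w$ and on whether $l<i$ or $l>i$. This defines $Q_-$ and $Q_+$. Comparing the $s$ factors in the probability of a transcript gives $P\le\beta^{-s}Q_\pm$. $\square$

### 4.3 Two histories for the same dataset

We steer the game toward words of the form

$$\underbrace{1\cdots1}_{K}\quad\underbrace{\text{decoys}}_{Q_-}\quad\underbrace{\boxed{\text{key}}}_{P}\quad\underbrace{0\,1\,1\;?\;0\cdots1}_{a\text{ zeros},\ b\text{ ones}}\quad\underbrace{\boxed{\text{key}}}_{P}\quad\underbrace{\text{decoys}}_{Q_+}\quad\underbrace{0\cdots0}_{K}.\tag{5}$$

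The correct label at "?" is 0 if the left boxed key is the true key, and 1 if the right one is.

Define a random word $W_{a,b}$ of this form with independent parts. The boxed keys have law $P$. Each block of decoys consists of $G$ independent key letters with the indicated law, where $\Pr(G=g)=\delta(1-\delta)^g$ for $g\ge0$. The middle is a uniformly random arrangement of its $a+b+1$ letters. Let $\bar\pi(a,b)=\mathbb E\,\pi(W_{a,b})$.

For each $b\in\{0,\dots,m-1\}$, the randomized strategy $\mathrm{Left}(b)$ makes the true key the left boxed key.

1. **Decoys.** Draw $G$. Insert $G$ keys at the left end, and then $K$ clean probes at the left end.
2. **Binary search.** To the right of the true key, maintain a block of 1s followed by a block of 0s, both initially empty. Insert noisy probes between the blocks until there are $b$ ones. Each probe joins the block that matches its label. If there are fewer than $K$ zeros, add clean probes at the right end until there are $K$.
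3. **Forgery.** Insert keys one at a time directly after the block of $b$ ones, or directly after the true key if $b=0$. Accept a key with transcript $\omega$ with probability $\delta P(\omega)/Q_+(\omega)\le1$, and stop at the first acceptance. The accepted key is the right boxed key. The rejected keys lie to its right and serve as decoys.
4. **Queries.** For $a=0,\dots,m-1$, insert a clean probe into a uniformly random one of the $a+b+1$ gaps between the boxed keys.

The strategy $\mathrm{Right}(a)$ is the mirror image. It exchanges left with right, 0 with 1, $Q_-$ with $Q_+$, and $a$ with $b$. Each strategy is cut off after $N$ rounds, and repeats its last instance if it finishes early.

**Lemma 16** (Ambiguity). *Let $0\le a,b<m$. Under $\mathrm{Left}(b)$, query $a$ is made and misclassified with probability at least $\bar\pi(a,b)-1/5$. Under $\mathrm{Right}(a)$, query $b$ is made and misclassified with probability at least $1-\bar\pi(a,b)-1/5$.*

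*Proof.* We treat $\mathrm{Left}(b)$, as the other case is symmetric. Consider the strategy without the cutoff.

Step 2 produces $b(1-\beta)/\beta\le m/\beta$ noisy zeros in expectation. The keys take $2s/\delta$ rounds in total, in expectation. By (4) and Markov's inequality, with probability at least $9/10$ there are at most $K$ noisy zeros and at most $m$ rounds spent on keys. On this event, the list has the form (5) at every query, and the strategy finishes within $2K+3m=N$ rounds.

Let $W'$ be the word at query $a$, with its final block of zeros replaced by exactly $K$ zeros. Inserting at uniformly random gaps makes its middle uniformly distributed. In Step 3, each key is accepted with probability $\delta$. The accepted transcript has law $P$, and is independent of the rejected ones. The rejected transcripts have the same count distribution as $G$, and are independent draws from

$$Q'=\frac{Q_+-\delta P}{1-\delta}.$$

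So $W'$ differs in law from $W_{a,b}$ only in using $Q'$ in place of $Q_+$. Since $P\le\beta^{-s}Q_+$,

$$\mathrm{KL}(Q'\,\|\,Q_+)\le\chi^2(Q'\,\|\,Q_+)=\frac{\delta^2}{(1-\delta)^2}\,\chi^2(P\,\|\,Q_+)\le\frac{\delta^2\beta^{-s}}{(1-\delta)^2}.$$

Multiplying by $\mathbb EG=(1-\delta)/\delta$, the divergence between the laws of $W'$ and $W_{a,b}$ is at most $\delta\beta^{-s}/(1-\delta)\le1/200$. By Pinsker's inequality, $\mathbb E\,\pi(W')\ge\bar\pi(a,b)-1/20$.

The correct label at the query is 0, so the learner errs when it predicts 1. We lose at most $1/10$ outside the event above, and at most $1/20$ by Lemma 15. The total loss is at most $1/5$. $\square$

*Proof of Proposition 13.* Add the two bounds of Lemma 16 and sum over all $m^2$ pairs $(a,b)$. The unknown values $\bar\pi(a,b)$ cancel:

$$\sum_{b=0}^{m-1}\mathrm{cost}\big(\mathrm{Left}(b)\big)+\sum_{a=0}^{m-1}\mathrm{cost}\big(\mathrm{Right}(a)\big)\ge\frac{3m^2}{5}.$$

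So one of these $2m$ strategies has cost at least $3m/10$. Fixing its coins suitably gives a deterministic strategy with at least this cost. By Lemma 15, it is an extension of length $N$ of the key $(\sigma_i,\eta_i)$. But (4) gives $\varepsilon N\le45m/200<3m/10$, contradicting the definition of a key. Hence the family in Lemma 14 does not exist, which bounds the dimension of $\mathcal K_s$. $\square$

**Remark 17** (Scope). The construction uses a fixed $\eta$, as the model requires, but its noise rate varies between $0$ and $\beta$ across instances. We do not know whether Theorem 3 holds when the rate is a known constant.

Also, Theorem 4 requires an uncountable instance space, or an extra symmetry as in Corollary 8. For any learner, the functions that share one key of length $s$ have Littlestone dimension less than $s$. Otherwise, they shatter a tree of depth $s$, whose nodes lie outside the key's range because the functions agree there. Following a random branch without noise then costs $s/2>2\varepsilon s$. If $\mathcal X$ is countable, there are only countably many keys, so condition (b) is necessary for all learners.

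## 5 Universal consistency on separable metric spaces

Let $\mathcal X$ be a separable metric space. Let $g_1,g_2,\dots$ be the indicators of the sets in the algebra generated by a countable base. Write $\mathbb X_{\le N}$ for the *set* $\{X_1,\dots,X_N\}$, so that repeated instances count once.

The following lemma combines an observation of Blanchard, Hanneke and Jaillet (2023) on removing duplicates with a density argument of Hanneke (2021). A proof is in Appendix C.

**Lemma 18** (Approximation on distinct instances). *If $(X_n)_n$ has sublinear visits and $h:\mathcal X\to\{0,1\}$ is Borel, then*

$$\inf_j\ \limsup_{N\to\infty}\frac{|\mathbb X_{\le N}\cap\{h\ne g_j\}|}{N}=0\qquad\text{a.s.}$$

*Proof of Theorem 6.* Let $A_j$ repeat the first recorded label of an instance it has already seen, and predict with $g_j$ on a new instance. Form $B$ by Lemma 10, and run Algorithm 1. The resulting learner is order-free and Borel measurable.

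Let $h$ be the Bayes classifier. On *every* ordering of $X_1,\dots,X_N$ labeled by $h$, the learner $A_j$ makes exactly $|\mathbb X_{\le N}\cap\{h\ne g_j\}|$ mistakes. So by Lemma 9, Algorithm 1 satisfies (3) with this value of $d$.

By Lemma 18, almost surely for each $\alpha>0$ there is a $j$ with $d\le\alpha N$ for all large $N$. The limit superior of the left side of (3), divided by $N$, is therefore at most

$$\gamma+\frac{\alpha+2\alpha\log(1+1/\alpha)}{\gamma}.$$

Letting $\alpha\to0$ and then $\gamma\to0$ proves (1). $\square$

# A Proofs for Section 2

*Proof of Theorem 4(c).* Let $\lambda=\sqrt{\beta/(1-\beta)}$ and $\rho=2\sqrt{\beta(1-\beta)}$, both less than 1. Add a null candidate $\varnothing$ with $h_\varnothing\equiv0$. In round $n$, define weights

$$w_n(\varnothing)=n,\qquad w_n(z)=\max\{1/|S_t|:t\le n,\ z\in S_t\},$$

where an empty maximum is zero. Let $e_n(z)$ be the number of rounds $t<n$ with $h_z(S_t)\ne Y_t$. The learner takes a weighted majority vote in which candidate $z$ has weight $w_n(z)\lambda^{e_n(z)}$. This is order-free.

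Fix the sequence of pools and the true cause $z^*$. The weights $w_n$ are then deterministic and nondecreasing, and their total grows by at most 2 per round. Let $R_n(z)=\lambda^{e_n(z)-e_n(z^*)}$. This ratio changes only in rounds where $h_z$ and $h_{z^*}$ disagree. In such a round, it is multiplied by an independent factor of mean at most $(1-\beta)\lambda+\beta/\lambda=\rho$. So $\mathbb ER_n(z)\le\rho^k$ whenever there have been at least $k$ disagreements before round $n$. Define

$$\Phi_n=\sum_zw_n(z)R_n(z),\qquad\Phi_n'=\sum_zw_n(z)R_{n+1}(z),\qquad\Delta_n=\Phi_{n+1}-\Phi_n'.$$

When $\hat Y_n\ne h_{z^*}(S_n)$, at least half of $\Phi_n$ comes from candidates that disagree with $z^*$. By Jensen's inequality and $\log(1+u)\le u$,

$$\mathbb E\log\Phi_{n+1}\le\mathbb E\log\Phi_n-\frac{1-\rho}{2}\Pr\big(\hat Y_n\ne h_{z^*}(S_n)\big)+\mathbb E\frac{\Delta_n}{\Phi_n'}.$$

Summing over $n$ gives (2), provided that $\Phi_n$ is eventually bounded below by a positive constant and $\mathbb E[\Delta_n/\Phi_n']\to0$. There are two cases.

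1. *$z^*$ lies in only $k<\infty$ pools.* Then $R_n(\varnothing)\ge\lambda^k$, so both $\Phi_n$ and $\Phi_n'$ are at least $n\lambda^k$. Also $\mathbb E\Delta_n\le2$, and both requirements follow.

2. *$z^*$ lies in infinitely many pools.* Both $\Phi_n$ and $\Phi_n'$ are at least $w_n(z^*)$, which is eventually bounded below by a positive constant. Fix $k$, and let $F$ be the union of the first $k$ pools containing $z^*$. The weights on the finite set $F$ are eventually constant, being nondecreasing reciprocals of integers. Every other candidate, including $\varnothing$, disagrees with $z^*$ on those $k$ pools. So $\mathbb E\Delta_n\le2\rho^k$ for all large $n$. As $k$ is arbitrary, $\mathbb E\Delta_n\to0$. $\square$

# B Proofs for Section 3

*Proof of Lemma 10.* We combine the experts of Ben-David et al. (2009) with an aggregation rule of Koolen and van Erven (2015).

There is an expert $e=(j,J)$ for each $j\ge1$ and each finite set of rounds $J$. It runs $A_j$, flips its prediction in the rounds of $J$, and feeds its own outputs back to $A_j$ as labels. If $J$ is the set of rounds in which $A_j$ errs on $(x_n,h(x_n))_{n\le N}$, then by induction the expert outputs $e_n=h(x_n)$ for all $n\le N$.

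For $J=\{t_1<\dots<t_k\}$, let $t_0=0$ and $\ell_u=t_u-t_{u-1}$, and set

$$w_e=\frac{2^{-k-1}}{j(j+1)}\prod_{u=1}^k\frac1{\ell_u(\ell_u+1)}.$$

These weights sum to 1. Suppose that $t_k\le N$ and $k\le d$. Concavity gives $\sum_u\log(1+\ell_u)\le k\log(1+N/k)$, and the right side increases with $k$. Hence $\log(1/w_e)\le\kappa(j,d,N)$.

Let $r_n(e)=|p_n-y_n|-|e_n-y_n|$. With $\gamma$ ranging over $\{\frac12,\frac14,\dots\}$, define $B$ by

$$U_n(e,\gamma)=w_e\,\gamma\prod_{t\le n}\big(1+\gamma r_t(e)\big),\qquad p_n=\frac{\sum_{e,\gamma}\gamma\,U_{n-1}(e,\gamma)\,e_n}{\sum_{e,\gamma}\gamma\,U_{n-1}(e,\gamma)}.$$

For $y\in\{0,1\}$, the loss $|p-y|$ is affine in $p\in[0,1]$. So $\sum_{e,\gamma}\gamma\,U_{n-1}(e,\gamma)\,r_n(e)=0$, and $\sum_{e,\gamma}U_n(e,\gamma)=1$ for all $n$. In particular, $U_N(e,\gamma)\le1$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain

$$\gamma\sum_{n=1}^Nr_n(e)-\gamma^2N\le\log\frac1{w_e\gamma},$$

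which gives (3). $\square$

# C Proofs for Section 5

*Proof of Lemma 18.* For a Borel set $A$, let

$$Z(A)=\limsup_{N\to\infty}\frac{|\mathbb X_{\le N}\cap A|}{N},\qquad\mu(A)=\mathbb E\,Z(A).$$

The set function $\mu$ is monotone and finitely subadditive. We first show that $A_k\downarrow\varnothing$ implies $\mu(A_k)\to0$.

Let $Z=\inf_kZ(A_k)$ and fix $\alpha>0$. Starting from $k_1=1$, make the following choices for $j=1,2,\dots$.

- Choose $n_j\ge j$ so that, outside an event of probability $2^{-j}$, if $Z>\alpha$ then some $N\in[j,n_j]$ has $|\mathbb X_{\le N}\cap A_{k_j}|>\alpha N$.
- Choose $k_{j+1}>k_j$ and a finite Borel partition $\mathcal P_j$ so that, outside an event of probability $2^{-j}$, the set $\mathbb X_{\le n_j}$ misses $A_{k_{j+1}}$ and its points lie in distinct cells of $\mathcal P_j$. This is possible because $A_k\downarrow\varnothing$ and the countable base separates points.

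Cut each set $A_{k_j}\setminus A_{k_{j+1}}$ by $\mathcal P_j$. Together with $\mathcal X\setminus A_1$, this gives a countable Borel partition. By the Borel–Cantelli lemma, almost surely on $\{Z>\alpha\}$ there are arbitrarily large $N$ for which more than $\alpha N$ of its cells are visited by time $N$. Sublinear visits therefore forces $\Pr(Z>\alpha)=0$. So $Z=0$ almost surely, and $\mu(A_k)\to0$ by bounded convergence.

Now consider the Borel sets $A$ with $\inf_j\mu(\{\mathbb 1_A\ne g_j\})=0$. This collection contains the base. It is closed under complements, under finite unions by subadditivity, and under increasing unions by the continuity just proved. So it contains every Borel set. Taking $A=\{h=1\}$ gives

$$\mathbb E\,\inf_jZ(\{h\ne g_j\})\le\inf_j\mu(\{h\ne g_j\})=0.\qquad\square$$
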